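# Genie-Aided Channel Acquisition in Massive MU-MIMO Can Collapse to Two Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The genie-aided GAP-rule of Jiang, Zhou and Niu schedules a multiuser MIMO downlink in frames whose length is the smallest coherence time of the selected users. It is stated to be throughput-optimal. We show that it is not, and we bound how far it can be improved within the same frame design. We fix the number $N\ge3$ of users and the power, assume Rayleigh block fading and zero-forcing, and let the number $M$ of antennas grow. The smallest coherence time also grows, and single-user frames are no longer than it. For sufficiently separated coherence times, a heavily backlogged GAP-rule sends at most two streams almost all the time. Always serving every user sends $N$ streams and needs no genie. The worst-case loss of stability region lies between the factors $N/2$ and $N$.

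The separation required is very large, and we locate its threshold. Let the ratio of the largest to the smallest coherence time be at most $M^{\alpha M}$. For $\alpha<1$ the rule is asymptotically optimal, while for every $\alpha>1$ it can lose a factor $3/2$. In general its worst-case loss lies between $\min\{\lfloor N/2\rfloor,\lceil\alpha/2\rceil\}$ and $\min\{N,(\sqrt\alpha+\sqrt{1+\ln N})^2\}$.

## I. Introduction

A multiuser multiple-input multiple-output (MU-MIMO) base station can serve several users at once if it has current estimates of their channels. An estimate lasts for one coherence time, and coherence times differ among users. The choice of users therefore determines both the transmission rate and the time of the next decision.

Jiang, Zhou and Niu [1] formulated this scheduling problem. In their genie-aided optimization problem (GAP), the base station sees all channels before each frame and selects the users with the largest queue-weighted rate. Theorem 1 of [1] states that this GAP-rule is throughput-optimal under the frame design. Theorem 2 of [1] makes a similar statement for power-law weights. The rule is then used as the performance bound for practical heuristics.

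For slots of fixed length, the optimality of such max-weight rules is classical [2], [3], and it has been applied to MU-MIMO in [4]. Later work adapts training to unequal coherence times [5]. For frames of variable length, the closest work is Neely's. He showed that renewal systems can be controlled optimally through a ratio of expectations [6]. He also gave an example, without queues, in which maximizing each frame's reward per unit time is suboptimal [7, Sec. II-A]. That distinction is the source of the error in [1]. Max-weight is also known to fail in multihop networks [8] and when decisions affect future service states [9].

These results do not decide what happens to the GAP-rule. Queues can compensate for a biased scheduler. Moreover, Rayleigh channels harden as the array grows, so one expects at most a vanishing multiuser diversity gain to be at stake. We show that the compensation itself can destroy the multiplexing gain.

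Our results hold for fixed $N\ge3$ and fixed power as $M\to\infty$, under the assumptions of Section II. The *spread* is the ratio of the largest coherence time to the smallest. The contributions are as follows.

- We construct coherence times for which a heavily backlogged GAP-rule sends at most two streams almost all the time. This holds for all traffic and all power-law weights, and it disproves Theorems 1 and 2 of [1].
- We prove that the GAP-rule never loses more than a factor $N$. Its worst-case loss is thus determined within a factor of two.
- We show that the loss begins at spread $M^{(1+o(1))M}$. Below this threshold the optimality statement of [1] is asymptotically true.
- We bound the loss at spread $M^{\alpha M}$. For $\ln N\ll\alpha\le N$, it lies between about $\alpha/2$ and about $\alpha$.

Section II gives the model and three lemmas, and Section III explains the mechanism. Section IV presents the examples, Section V gives the guarantees, and Section VI concludes. The proofs are in the appendices. Logarithms are natural, $\|\cdot\|$ is the maximum norm, and $w(S)=\sum_{n\in S}w_n$. Asymptotic notation refers to $M\to\infty$, and we write $g=\ln M$.

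## II. System Model and Preliminaries

A base station with $M$ antennas and power $P>0$ serves $N\ge3$ single-antenna users in unit noise. The channel $\mathbf h_n\sim\mathcal{CN}(\mathbf 0,\mathbf I_M)$ of user $n$ is constant on each block $[bT_n,(b+1)T_n)$, and is independent across blocks and users. Let $\mathbf G=\mathbf H\mathbf H^\dagger/M$ be the normalized Gram matrix of the current channels. Write $\mathbf G_S$ for its principal submatrix on a user set $S$, and $x_n=G_{nn}$.

Each frame serves a nonempty set $S$. As in [1], the frame length and the common rate of its members are

$$
(T_S,r_S)=
\begin{cases}
\left(\min_{n\in S}T_n,\ \left(1-\dfrac{|S|}{T_S}\right)\ln\left(1+\dfrac{PM}{\operatorname{tr}\mathbf G_S^{-1}}\right)\right),&|S|\ge2,\\[2mm]
\bigl(T_0,\ \ln(1+Px_n)\bigr),&S=\{n\}.
\end{cases}
\tag{1}
$$

The first case is zero-forcing with one pilot per user, and the second is space-time coding. Following [1], the rate is evaluated at the start of the frame. We assume throughout that $N$ and $P$ are fixed and that

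$$T_0\le T_1\le\dots\le T_N,\qquad T_1\to\infty\ \text{ as } M\to\infty.$$

The spread is $\kappa=T_N/T_1$.

Arrivals are bounded, i.i.d. over slots and independent of the channels, with mean $\boldsymbol\lambda$. At the start of a frame, $\min\{Q_n,T_Sr_S\}$ is removed from the queue $Q_n$ of each member. The **GAP-rule** selects a set of largest *value* $w(S)r_S$, where $w_n=Q_n$. The **power-law rule** uses $w_n=Q_n^\theta$ with $\theta>0$.

**Definition 1 (Loss).** A rule *stabilizes* $\boldsymbol\lambda$ if $\limsup_t t^{-1}\sum_{s<t}\mathbb E\|\mathbf Q(s)\|<\infty$ for every initial backlog and every such arrival process. The *loss* of a sequence of systems is the infimum of $1/\rho$ over those $\rho>0$ for which the GAP-rule stabilizes all of $[0,\rho g]^N$ for all large $M$. Let $\Lambda(N,\alpha)$ be the supremum of the loss over sequences with $\kappa\le M^{\alpha M}$. For $\alpha=\infty$ the spread is unrestricted.

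We use a few standard facts. The entry $(\mathbf G_S^{-1})_{nn}$ equals $M$ divided by the squared distance from $\mathbf h_n$ to the span of the other channels in $S$. Hence, for $n\in S$,

$$
\operatorname{tr}\mathbf G_S^{-1}\ge\operatorname{tr}\mathbf G_{S\setminus n}^{-1}+1/x_n,
\qquad r_S\le\ln(1+PMx_n)\le g+Px_n.
\tag{2}
$$

Since $Mx_n$ is a sum of $M$ unit exponentials,

$$
(y/2)^M\le\Pr(x_n\le y)\le(ey)^M,\qquad 0<y\le1.
\tag{3}
$$

A user set $U$ is *typical* when all eigenvalues of $\mathbf G_U$ lie in $[0.9,1.1]$. By Chernoff's bound on the entries, this has probability $1-e^{-\Omega(M)}$. For subsets $S$ of a typical set and large $M$,

$$
r_{\{n\}}=O(1),\qquad
r_S=(1+o(1))g\ \ (|S|\ge2),\qquad
r_{S\setminus n}\ge r_S+c_0\ \ (|S|\ge3,\ n\in S),
\tag{4}
$$

where $c_0>0$ depends only on $N$. The last inequality holds because removing $n$ lowers a trace of at most $N/0.9$ by at least $1/1.1$, and does not increase the pilot overhead.

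A frame is *regular* if the set $U=\{n:T_n\ge T_S\}$ is typical at its start. This set contains $S$ and has at least two members.

Divide time into *epochs* of length $D=MT_0T_1\cdots T_N$. The channels in an epoch are independent of the past. When discussing an epoch we condition on that past, and we write $\mathbf Q$ for its initial backlog and $q=\|\mathbf Q\|$.

**Definition 2 (Negligible Frames).** The *share* of a family of frames is the conditional mean of the total length of its frames that start in the epoch, divided by $D$. A family is *negligible* if its share is $o(1)$ uniformly over histories with $q\ge q_0$. The threshold $q_0$ may depend on the system and the arrival law.

All frames together have share $1+O(1/M)$. The following lemmas are proved in Appendix A.

**Lemma 1 (Counting Frames).** Let $\sigma\le\tau$ belong to $\{T_0,\dots,T_N\}$. Let $\phi\ge0$ be a function of the current channels of the users with $T_n\ge\sigma$. Under any scheduler, the sum of $\tau\phi/D$ over the starts of frames of length $\tau$ in an epoch has conditional mean at most $(N+1)(\tau/\sigma)\mathbb E\phi$. Consequently:

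(a) Irregular frames have share $e^{-\Omega(M)}$ and mean service $e^{-\Omega(M)}D$. Every negligible family has mean service $o(gD)$.

(b) Frames that start when $\mathbf G$ satisfies a condition of probability $p$ have share $O(\kappa p)$.

*Remark 1.* By (a) and (2), no scheduler using the frames (1) gives a user a mean rate above $(1+o(1))g$. Always selecting all users gives every user $(1-o(1))g$. The stability region of the frame design is therefore asymptotically $[0,g]^N$. The loss is the factor by which the GAP-rule can be improved.

**Lemma 2 (Covering).** Let $\tau$ be a frame length, and cut an epoch into windows of length $\ell\le\tau/M$. Suppose that, for large $q$, each window meets a frame of length at least $\tau$ with probability $1-o(1)$. Then frames shorter than $\tau$ have share $o(1)$.

For a finite set $\mathcal A\subset\mathbb R^N$, let $\Phi(\mathbf Q)$ be the maximum or the minimum of $\mathbf a\cdot\mathbf Q$ over $\mathbf a\in\mathcal A$. Call $\mathbf a$ *active near* $\mathbf Q$ if it attains this extremum at some $\mathbf Q'\ge\mathbf 0$ with $\|\mathbf Q'-\mathbf Q\|\le\sqrt q$. Let $\boldsymbol\Delta$ be the conditional mean change of the backlog over an epoch. The next lemma is a version of the standard piecewise linear drift criterion; compare [10].

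**Lemma 3 (Drift).** Fix a system and a constant $c>0$.

(a) Let $\Phi$ be the maximum, with $\Phi(\mathbf Q)\ge\|\mathbf Q\|$. Suppose that, whenever $\Phi(\mathbf Q)$ is large, $\mathbf a\cdot\boldsymbol\Delta\le-c$ for all $\mathbf a$ active near $\mathbf Q$. Then the queues are stable.

(b) Let $\Phi$ be the minimum. Suppose that, whenever $\Phi(\mathbf Q)$ is large, $\mathbf a\cdot\boldsymbol\Delta\ge c$ for all $\mathbf a$ active near $\mathbf Q$. Then, from any epoch with $\Phi(\mathbf Q)$ large enough, $\liminf_t\|\mathbf Q(t)\|/t>0$ with probability at least $1/2$.

## III. Motivations

This section is informal. Take three users with $T_1=5$ and $T_2=T_3=100$, two coherence times used in the simulations of [1]. If the pair $\{2,3\}$ wins one decision in ten, and the other frames have length 5, then the pair occupies 69% of the time. A brief fade of user 1 commits the base station to a long frame without that user.

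The queues respond by making $Q_2$ and $Q_3$ small relative to $Q_1$. A long frame then requires a deeper fade, and user 1 regains its time. However, the same weights decide who joins the short frames. By (4), a third member costs a relative rate of order $1/g$. Once $Q_2$ and $Q_3$ are far below $Q_1/g$, the rule stops serving the three users together. For a large enough spread, no weights both restrain the long frames and fill the short ones.

The proof in [1, Appendix A] misses this effect. It takes the frame length outside an expectation conditioned on the queues, although the frame length also depends on the channels.

## IV. Multiplexing Collapse of the GAP-Rule

In both constructions, $T_0\le T_1$ may be prescribed arbitrarily with $T_1\to\infty$. Each coherence time divides the next. The frames of the schedule that always serves everyone therefore never cross a block boundary.

### A. Collapse to Two Streams

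**Theorem 1 (Two-Stream Collapse).** Let $1\le m\le N-2$. There are coherence times $T_1<\dots<T_{m+1}=\dots=T_N$ with the following properties under the power-law rule, for every fixed $\theta>0$.

1. The frames that serve at least three users, including one of $1,\dots,m$, are negligible.
2. For every $\varepsilon>0$ and all large $M$, any arrivals with $\lambda_1+\dots+\lambda_{m+2}\ge(2+\varepsilon)g$ make the backlog grow linearly with positive probability, from every initial backlog.

For $m=1$, one can take $\kappa=M^{(1+o(1))M}$.

*Proof:* See Appendix B. ∎

*Remark 2.* For $m=N-2$, all frames with three or more users are negligible. The rule then cannot carry a total load above $(2+o(1))g$, although $(N-o(1))g$ is achievable without a genie. Linear growth with positive probability also rules out the mean-rate stability asserted in [1, Theorem 2].

### B. Loss at a Given Spread

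For large $m$, Theorem 1 uses a rapidly growing hierarchy of coherence times, because it controls every weight vector. A much smaller spread suffices if we only need one region of backlogs from which the system diverges.

**Theorem 2 (Loss Linear in the Spread Exponent).** Let $2\le L\le N/2$ be an integer, let $\alpha>2(L-1)$, and let $1/L<\rho<1/(L-1)$. Give $2L$ users arrival rate $\rho g$, and give the others no traffic. There are coherence times with $\kappa\le M^{\alpha M}$ such that, for all large $M$ and a suitable initial backlog, the backlog under the GAP-rule grows linearly with probability at least $1/2$.

*Proof:* The users form $L$ pairs. Their backlogs stay at $L$ separate scales, and almost every frame serves exactly one pair. Appendix C gives the details. ∎

## V. Throughput Guarantees of the GAP-Rule

We now show that these examples are close to the worst possible.

**Theorem 3 (Guaranteed Fraction of the Stability Region).** Under the assumptions of Section II:

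1. $\Lambda(N,\infty)\le N$.
2. $\Lambda(N,\alpha)=1$ for $0<\alpha<1$.
3. $\Lambda(N,\alpha)\le(\sqrt\alpha+\sqrt{1+\ln N})^2$ for every $\alpha>0$.

*Proof:* See Appendix D. ∎

Theorems 1–3 together give the following.

**Corollary 1 (Worst-Case Loss).** We have $N/2\le\Lambda(N,\infty)\le N$. The loss $\Lambda(N,\alpha)$ equals $1$ for $0<\alpha<1$ and is at least $3/2$ for $\alpha>1$. For every $\alpha>0$,

$$
\min\{\lfloor N/2\rfloor,\lceil\alpha/2\rceil\}
\le\Lambda(N,\alpha)\le
\min\bigl\{N,(\sqrt\alpha+\sqrt{1+\ln N})^2\bigr\}.
$$

*Remark 3.* By (3), a user loses its entire array gain with probability $M^{-(1+o(1))M}$. Thus $\alpha$ measures how many such simultaneous fades the long frames can amplify into a noticeable share of time.

## VI. Conclusions

The GAP-rule is not a general performance bound for its own frame design. In the large-array regime with vanishing pilot overhead, its worst-case loss is linear in the number of users. The loss starts at spread $M^{(1+o(1))M}$, and in our examples it disappears if the genie is ignored.

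This spread is far beyond that of practical large arrays, for which the positive part of Theorem 3 is the relevant statement. We have not quantified the loss for small arrays or bounded coherence times. The factor of two between the bounds on $\Lambda(N,\infty)$ also remains open.

## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1:* Cut the epoch into $D/\sigma$ windows of length $\sigma$. Each contains at most one start of a frame of length $\tau$. Within a window, each relevant channel changes at most once, at a deterministic time. Hence $\phi$ takes at most $N+1$ values there, each with mean $\mathbb E\phi$. Summing them gives the bound.

For (a), take $\sigma=\tau$. Let $\phi$ be the indicator that $U$ is atypical, and then that indicator multiplied by $\sum_{n\in U}(g+Px_n)$. Apply (2) and Cauchy–Schwarz. The second assertion follows because regular frames have $r_S\le g+1.1P$. For (b), take $\sigma=\min\{\tau,T_1\}$. ∎

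*Proof of Lemma 2:* At most $D/\tau+2$ frames of length at least $\tau$ meet the epoch. A window that meets one without being covered by it contains one of its endpoints. Such windows have total length at most $2\ell(D/\tau+2)=o(D)$. The long frames therefore cover all but $o(D)$ of the epoch in expectation. The last frame extends at most $T_N=o(D)$ beyond it. ∎

The total arrivals and allocated service in an epoch are bounded by a random variable $X$, namely a constant plus $T_N\sum_t\sum_n(g+Px_n(t))$. It has a finite second moment and is independent of the past.

*Proof of Lemma 3:* Constants in this proof may depend on the system. Let $\mathbf Q^0,\dots,\mathbf Q^K$ be the backlogs at consecutive epoch boundaries. Then

$$\mathbf Q^K-\mathbf Q^0=\sum_{k<K}\boldsymbol\Delta_k+\mathbf W,\qquad\mathbb E\|\mathbf W\|=O(\sqrt K),$$

because $\mathbf W$ is a sum of martingale differences.

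Suppose that the $K$ variables $X$ sum to at most $B$, and that $\Phi(\mathbf Q^0)$ is large in terms of $B$. Then every $\Phi(\mathbf Q^k)$ is large, and the vector $\mathbf a$ attaining the extremum at $\mathbf Q^K$ is active near every $\mathbf Q^k$. In case (a),

$$\Phi(\mathbf Q^K)-\Phi(\mathbf Q^0)\le\mathbf a\cdot(\mathbf Q^K-\mathbf Q^0)\le-cK+O(\|\mathbf W\|).$$

In case (b), the same difference is at least $cK-O(\|\mathbf W\|)$. Choose $K$ large and then $B$ large. Above some level $z$ of $\Phi$, the mean $K$-epoch increment is at most $-cK/2$ in (a) and at least $cK/2$ in (b). Its conditional second moment is bounded everywhere.

In (a), the mean increment of $\Phi^2$ is therefore at most a constant minus $cK\Phi$. Summing proves stability.

In (b), until $\Phi$ first falls below $z$, it gains at least $cK/2$ per step plus a martingale $W_k$ whose increments have bounded variance. Doob's inequality on dyadic ranges gives $\Pr(\exists k:W_k<-y-cKk/4)\to0$ as $y\to\infty$. Starting above $z+y$ gives linear growth at these steps. Bounded arrivals extend it to all times. ∎

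In the remaining appendices we fix a large $M$ and then take $q$ large. The event $X>\sqrt q$ contributes an amount tending to zero with $q$ to every share and mean increment. We therefore assume that no queue changes by more than $\sqrt q$ during the epoch.

## Appendix B: Proof of Theorem 1

Normalize the weights as $w_n=(Q_n/q)^\theta$. For large $q$, the largest weight stays in $[1/2,2]$, and each weight changes by an arbitrarily small amount during the epoch.

*Step 1: Members of a large set have comparable weights.* Consider a regular frame with $|S|\ge3$, and let $n\in S$. By optimality and (4),

$$w(S)r_S\ge(w(S)-w_n)(r_S+c_0).$$

Hence $w_n\ge c_0w(S)/(r_S+c_0)\ge w(S)/g^2$ for large $M$.

*Step 2: Choice of the coherence times.* Suppose that $T_1,\dots,T_j$ have been chosen, with $j\le m$. We first find $\delta_j\in(0,1/4]$ such that the regular frames of length $T_j$ with $w(S)<\delta_j$ have share at most $1/M$.

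For $j=1$, the set of all users is typical in such a frame. Comparison with a pair containing the heaviest user gives $w(S)\ge1/4$, so we take $\delta_1=1/4$.

For $j>1$, comparison with the heaviest user alone shows that $w(S)<\delta$ requires

$$\tfrac12\ln(1+P\min_nx_n)\le\delta(g+1.1P).$$

The probability of this condition tends to zero with $\delta$. Lemma 1 with $\sigma=T_1$ now gives a suitable $\delta_j$. It does not depend on $\theta$ or on the later coherence times.

Call a block of length $T_j$ *dark* if $x_i\le\delta_j/(Mg^2)$ throughout it for all $i\le j$. Distinct blocks are dark independently, with a probability $p_j>0$. Set

$$\ell_j=T_j\lceil M/p_j\rceil,\qquad T_{j+1}=M\ell_j.$$

By (3), $T_2/T_1=M^{(1+o(1))M}$.

*Step 3: Large sets are negligible.* Consider the frames with $|S|\ge3$ and $\min S=j\le m$. They have length $T_j$. By Steps 1 and 2, all but a negligible family of them contain two users $n>j$ with $w_n\ge\delta_j/g^2$.

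If fewer than two users $n>j$ have weight at least $\delta_j/(2g^2)$ at the start of the epoch, we are done. Otherwise, two such users have weight at least $\delta_j/(3g^2)$ throughout the epoch.

Consider a dark block in which $\{j+1,\dots,N\}$ is typical. These two users together have value at least $\delta_j/(2g)$. By (2), any set containing a user $i\le j$ has value at most $2NP\delta_j/g^2$, which is smaller. By (4), a single user $i>j$ is also beaten by a pair. Thus every frame starting in the block has length at least $T_{j+1}$.

If no frame starts in the block, the frame covering it is longer than $T_j$. In either case, the block meets a frame of length at least $T_{j+1}$.

Cut the epoch into windows of length $\ell_j$. Each contains a dark block with probability at least $1-e^{-M}$. The channels of users $j+1,\dots,N$ are constant in the window, and are typical with probability $1-o(1)$. By Lemma 2, all frames of length $T_j$ together have share $o(1)$. This proves the first assertion.

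*Step 4: Instability.* Every remaining frame serves at most two of the users $1,\dots,m+2$. Their total mean service per epoch is therefore at most $(2+o(1))gD$. Lemma 3(b) applies to $\Phi=Q_1+\dots+Q_{m+2}$.

Large values of $\Phi$ can be reached from any backlog. Over any finite horizon, there is positive probability that all $x_n\le1/M$ and that the arrivals to these users total at least $2g$ in every slot. On that event all rates are $O(1)$. ∎

## Appendix C: Proof of Theorem 2

Choose $\varepsilon>0$ with $L\varepsilon<1/2$ and $2(L-1)+\varepsilon L(L-1)<\alpha$. For $1\le j\le L$, define

$$
R=M^{2M},\qquad
d_j=\sum_{i<j}\bigl(1+(j-i)\varepsilon\bigr),\qquad
\eta_j=\varepsilon(10L^2)^{j-L-1}.
$$

The pair $C_j=\{2j-1,2j\}$ has coherence time $\tau_j$. Here $\tau_1=T_1$, and $\tau_j/\tau_1$ is the least power of two that is at least $R^{d_j}$. Any other users have coherence time $\tau_L$ and empty queues. Thus $\kappa\le M^{\alpha M}$ for large $M$. Let $U_j$ be the set of users with coherence time at least $\tau_j$.

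Write $Y_j=Q(C_j)$, $Z_j=\sum_{i\ge j}Y_i$ and $Z=Z_1$. Let $\Phi$ be the minimum of the linear forms

$$Z/M\pm(Q_{2j-1}-Q_{2j}),\qquad 1\le j\le L,\tag{5}$$

$$Y_j-M^{-(j-1)\varepsilon-\eta_j}Z,\qquad 2\le j\le L,\tag{6}$$

$$M^{-(j-1)\varepsilon+\eta_j}Z-Z_j,\qquad 2\le j\le L.\tag{7}$$

Equal queues within pairs, with $Y_j=M^{-(j-1)\varepsilon}Y_1$ and $Y_1$ large, make $\Phi$ arbitrarily large. It remains to verify the hypothesis of Lemma 3(b).

Let $\Phi(\mathbf Q)$ be large, and define $y_j$ by $Y_j=M^{-(j-1)\varepsilon+y_j}Z$. Throughout the epoch,

$$
|y_j|\le\eta_j+o(1),\qquad
Z_{j+1}\le M^{-\varepsilon/2}Y_j,\qquad
Q_n=(\tfrac12+o(1))Y_j\quad(n\in C_j),
$$

where $Z_{L+1}=0$. Put $s_j=\sum_{i<j}(y_j-y_i)$.

Since $\Phi\le Z/M$, a form active near $\mathbf Q$ is at most $2Z/M$. If (6) is active, then $y_j=-\eta_j+o(1)$ and $s_j\le-\eta_j/2$. If (7) is active, then $y_j=\eta_j+o(1)$ and $s_j\ge\eta_j/2$. All channel thresholds below are fixed from the backlog at the start of the epoch.

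*Step 1: The forms (5).* When $U_j$ is typical, its unique best subset is $C_j$. A set missing a member of $C_j$ has at most $1/2+o(1)$ of its weight. A strict superset gains a relative weight of at most $M^{-\varepsilon/2}$, and by (4) it loses a relative rate $\Omega(1/g)$.

Hence every regular frame serves exactly one pair. The mean increment of $Z$ is $2gD(L\rho-1+o(1))>0$. By Lemma 1(a), the mean increment of $Q_{2j-1}-Q_{2j}$ has magnitude at most $e^{-\Omega(M)}D$. All forms (5) therefore have positive drift.

*Step 2: The forms (6).* Suppose that a frame of length $\tau_j$, with $j\ge2$, starts while $C_j$ is typical. By (2), its value is $O(gY_j)$.

Take $n\in C_i$ with $i<j$. The squared cosines between $\mathbf h_n$ and the two channels of $C_j$ sum to at most $1.1/0.9$. For some $k\in C_j$, the squared sine is thus at least $1/3$. Hence

$$\operatorname{tr}\mathbf G_{\{n,k\}}^{-1}\le3(1/x_n+1/x_k)\le7/\min\{x_n,1\}.$$

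The set $\{n,k\}$ did not beat the selected set, so

$$Y_i\ln\bigl(1+PM\min\{x_n,1\}/7\bigr)=O(gY_j).$$

Since $gY_j/Y_i\to0$, for large $M$ this implies

$$x_n\le g^2Y_j/(MY_i)\qquad\text{for all }i<j,\ n\in C_i.\tag{8}$$

Call a block of length $\tau_1$ *$j$-open* if (8) holds. By (3), this has probability $R^{-d_j+s_j+o(1)}$. By Lemma 1, regular frames of length $\tau_j$ have share at most $R^{s_j+o(1)}$.

If (6) is active, this share is $o(1)$. The pair $C_j$ then receives mean service $o(gD)$, and (6) has drift $(2\rho-o(1))gD>0$.

*Step 3: The forms (7).* Suppose that (7) is active for $j$. We show that frames shorter than $\tau_j$ have share $o(1)$.

For $i<j$, call $C_i$ *faded* if both its members have $x_n\le Y_j/(MY_i)$. This has probability $R^{-b_i+o(1)}$, where

$$b_i=1+(j-i)\varepsilon-y_j+y_i,\qquad \sum_{i<j}b_i=d_j-s_j.$$

If $C_i$ is faded, any set whose smallest member lies in $C_i$ has value $O(Y_j)$ by (2). Such a set cannot be selected while $U_j$ is typical, because $C_j$ then has value $(1+o(1))gY_j$.

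We need a simultaneous fade of $C_1,\dots,C_{j-1}$ that is not hidden inside a frame of intermediate length. Put $\gamma=3L\eta_{j-1}<1$, and let $\zeta$ be a power of two within a factor two of $R^{-\gamma}$. The *tail* of a block of length $\tau_i$ consists of its last $\zeta\tau_i$ slots. An *$i$-unit* is an aligned interval of length $2\tau_i$, consisting of two blocks.

A 1-unit is *good* if $C_1$ is faded in its second block. For $2\le i<j$, an $i$-unit is *good* if:

1. $C_i$ is typical in its first block and faded in its second;
2. the tail of its first block contains no $i$-open block;
3. the tail of its second block contains a good $(i-1)$-unit.

These conditions involve disjoint sets of channel vectors, so they are independent. Since $s_i\le2L\eta_{j-1}$, the second fails with probability at most $R^{s_i-\gamma+o(1)}=o(1)$. A tail contains $R^{d_i-d_{i-1}-\gamma+o(1)}$ independent $(i-1)$-units. The probability $\pi_i$ that an $i$-unit is good therefore satisfies

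$$\pi_i\ge R^{-b_i-o(1)}\min\{1,R^{d_i-d_{i-1}-\gamma}\pi_{i-1}\}.$$

For $k<i<j$ we have $b_k\ge1+(i-k)\varepsilon$, and so $\sum_{k<i}b_k\ge d_i$. Induction now gives

$$\pi_i\ge R^{\,d_i-b_1-\dots-b_i-(i-1)\gamma-o(1)}.$$

Cut the epoch into windows of length $\tau_j/2^{\lceil\log_2M\rceil}$. Each contains $R^{d_j-d_{j-1}+o(1)}$ independent $(j-1)$-units. The expected number of good ones is at least $R^{s_j-L\gamma-o(1)}$. This tends to infinity, because $s_j\ge\eta_j/2$ and $L\gamma=0.3\eta_j$. With probability $1-o(1)$, the window contains a good unit and $U_j$ is typical throughout it.

On this event, take nested good units $I_{j-1}\supset\dots\supset I_1$, and let $J$ be the second block of $I_1$. For $2\le i<j$, a frame of length $\tau_i$ that meets $J$ must start in the tail of the first block of $I_i$, or in its second block. Step 2 excludes the former, and the fade of $C_i$ excludes the latter.

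All of $C_1,\dots,C_{j-1}$ are faded in $J$. A frame starting in $J$ thus serves $C_j$, by Step 1. If no frame starts in $J$, the covering frame is longer than $\tau_1$, and hence has length at least $\tau_j$. Lemma 2 applies.

The mean increment of $Z_j$ is consequently

$$2gD\bigl((L-j+1)\rho-1+o(1)\bigr)<0.$$

Since $Z$ has positive drift, so does (7). All the bounds are uniform in the backlog, and Lemma 3(b) completes the proof. ∎

## Appendix D: Proof of Theorem 3

Let $\boldsymbol\lambda\in[0,\rho g]^N$. We apply Lemma 3(a) with three choices of $\mathcal A$. In each case, fix a vector $\mathbf a$ active near $\mathbf Q$, and a corresponding $\mathbf Q'$. During the epoch, the queues differ from $\mathbf Q'$ by at most $2\sqrt q$. For a frame serving $S$, put $\omega=\max_{n\in S}Q'_n$.

A regular frame with $\omega<q^{3/4}$ must still match the value of the heaviest user alone. This requires $\ln(1+P\min_nx_n)=O(gq^{-1/4})$, whose probability tends to zero as $q\to\infty$. By Lemma 1, we may restrict attention to regular frames with $\omega\ge q^{3/4}$.

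In these frames, (4) gives $|S|\ge2$ and $r_S=(1+o(1))g$. For large $q$, every member with $Q'_n\ge\omega/M$ receives the full service $T_Sr_S$.

*Part 1.* Take $\Phi=\sum_nQ_n$. Each retained frame fully serves at least one user. The drift is at most $(N\rho-1+o(1))gD$, which is negative for $\rho<1/N$.

*A comparison set.* Now let $\kappa\le M^{\alpha M}$, and fix $\alpha<\alpha_1<\alpha_2$ and $0<u<1$. By Gram–Schmidt, $\det\mathbf G$ is a product of independent variables $\Gamma_i/M$, where $\Gamma_i$ is gamma distributed with shape $M-i+1$. For $v=M-N$,

$$\mathbb E(\Gamma_i/M)^{-v}=M^v\frac{(N-i)!}{(M-i)!}\le\frac{M^v}{v!}\le e^M.$$

Markov's inequality gives

$$
\Pr(\det\mathbf G<M^{-\alpha_1})\le e^{NM}M^{-\alpha_1(M-N)},
\qquad
\Pr(x_n>g^2)\le2^Me^{-Mg^2/2}.
$$

Both bounds are $o(1/\kappa)$. By Lemma 1(b), we may also assume that $\det\mathbf G\ge M^{-\alpha_1}$ and all $x_n\le g^2$ at the start of the frame.

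Start with the set $A$ of all users. While some member has $(\mathbf G_A^{-1})_{nn}>M^u$, delete it. Each deletion multiplies $\det\mathbf G_A$ by more than $M^u$. By Hadamard's inequality, this determinant never exceeds $g^{2N}$. For large $M$, at most $b=\alpha_2/u$ users are therefore deleted.

If $b<N-1$, at least two users remain, and $r_A\ge(1-u-o(1))g$. Optimality of $S$ then gives

$$Q'(S)\ge(1-u-o(1))Q'(A)-O(\sqrt q).\tag{9}$$

*Part 2.* If $\alpha<1$, choose $\alpha_2<u<1$. No user is deleted, and (9) gives $\omega\ge q/C$ with $C=2N/(1-u)$. Take

$$\Phi(\mathbf Q)=\max_n(2C)^nQ_n,$$

and let $n$ be the active index at $\mathbf Q'$.

Every $i>n$ has $Q'_i\le Q'_n/(2C)<\omega$. Thus $S$ contains a user of index at most $n$, and $n$ belongs to the typical set $U$. Moreover, $Q'_n\ge(2C)^{-N}\|\mathbf Q'\|$.

If $n\notin S$, adding it would raise the weight by a fixed factor greater than one, while changing the rate by a factor $1+o(1)$. This contradicts optimality. Every retained frame therefore serves $n$ in full, and $Q_n$ has drift at most $(\rho-1+o(1))gD$. The loss is at most one, and by Remark 1 it equals one.

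*Part 3.* We show that the loss is at most $b+(1+\ln N)/(1-u)$. By Part 1, we may assume that $b<N-1$. Let $\mathcal A$ consist of all permutations of $(c_1,\dots,c_N)$, where

$$c_p=\frac1{\max\{1,(1-u)(p-b)\}}.$$

Put $B_s=\{n:Q'_n\ge s\}$. Since $|B_s\cap A|\ge|B_s|-b$, inequality (9) gives

$$\int_0^\omega|B_s\cap S|\,ds=Q'(S)\ge(1-u)\int_0^\omega(|B_s|-b)\,ds-o(\omega).$$

The integrands are bounded, so some $s\in[\omega/M,\omega]$ satisfies

$$|B_s\cap S|\ge(1-u)(|B_s|-b)-o(1).$$

Also $|B_s\cap S|\ge1$. With $p=|B_s|$, it follows that $|B_s\cap S|\ge(1-o(1))/c_p$.

The maximizing permutation $\mathbf a$ assigns its $p$ largest entries to $B_s$. Hence $a_n\ge c_p$ on $B_s$, and each retained frame removes at least $(1-o(1))gT_S$ from $\mathbf a\cdot\mathbf Q$. The drift is at most $(\rho\sum_pc_p-1+o(1))gD$. Comparison with an integral gives

$$\sum_{p=1}^Nc_p\le\frac{\alpha_2}{u}+\frac{1+\ln N}{1-u}.$$

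Letting $\alpha_2\downarrow\alpha$ and minimizing over $u$ yields $(\sqrt\alpha+\sqrt{1+\ln N})^2$. ∎
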